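# The Value of Dynamic Budget Assignment in k-Level Incentivizing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A platform often knows which tasks are harder before it knows what any task costs. Previous work divides a budget among $k$ levels of difficulty. It states a utility ratio of $2k$ without cost information and of 2 with full information, and it adjusts the division dynamically. In this paper, we ask what the order of difficulty alone guarantees, and how much dynamic adjustment adds to it. For every partial order, we characterize the best static ratio within a factor of 2 and the best dynamic ratio within a factor logarithmic in that ratio. Both characterizations come from channel coding. We then prove that adjustment can reduce a ratio $\rho$ to $\rho^{3/5+o(1)}$, and never below a constant times $\rho^{3/5}$. For totally ordered levels, both optimal ratios are $(1+o(1))\ln k/\ln\ln k$. For levels formed by binary external factors, the static ratio is $k^{0.1207\ldots+o(1)}$ and the dynamic ratio is polynomially smaller.

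**Index Terms**—Incentivizing mechanism, budget assignment, competitive analysis, partial order, channel coding

## 1 Introduction

Sharing platforms pay users for small tasks, such as returning a bike to a designated station. The payment a user requires depends on external factors like weather and walking distance. Its amount is hard to predict, but its direction is not: rain is worse than sunshine, and a long walk is worse than a short one.

Zhou, Wei, Wang and Yang [1] model this situation as a system with $k$ ordered levels of difficulty. Each level receives part of the budget and offers one fixed incentive. The benchmark is an offline solution that pays every user exactly her cost. They state a ratio of $2k$ for arbitrary budget assignments and a ratio of 2 for an assignment computed from the offline solution. Their online mechanism adjusts the assignment as randomly arriving users reveal the costs.

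However, factors like weather come in spells, so the platform may have to spend on one level before it sees another. Its only knowledge of the unseen levels is then the order. This raises a question that, to our knowledge, has not been studied. *Given only the order of difficulty, how much better is a dynamically adjusted budget than a budget divided in advance?*

To answer it, we regard the order as a noisy channel. An input is a set of levels closed under taking easier levels, and the output is a random member of that set. Dynamic assignment turns out to be governed by the best code for this channel, and static assignment by the linear programming relaxation of the coding problem.

Write $\rho_{\rm sta}$ and $\rho_{\rm dyn}$ for the two optimal ratios. We make three contributions.

- We characterize both ratios for every partial order (Theorems 1 and 2). The dynamic upper bound comes from a truthful mechanism that spends only when the supply guaranteed by the order is about to run out.
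- We prove $\rho_{\rm dyn}=\Omega(\rho_{\rm sta}^{3/5})$ for every order, and show that the exponent $3/5$ is exact (Theorems 3 and 4).
- We analyze the orders that arise in [1]. For a total order, the bound $2k$ improves to $(1+o(1))\ln k/\ln\ln k$, and no dynamic mechanism improves the leading constant. For binary factors, adjustment gains a power of $k$ (Theorems 5 and 6).

Section 2 reviews earlier work, and Section 3 sets up the model. Sections 4 and 5 treat static and dynamic assignment, and Section 6 compares them. Section 7 presents two case studies, and Section 8 concludes.

## 2 Related Works

### 2.1 Incentivizing Mechanisms and Online Budgets

In [2], Singer introduces budget feasible mechanisms and obtains the factor 2 for identical tasks. In [3], [4], the authors learn a posted price from randomly arriving users. In [5], posted prices are designed for known cost distributions. These works have either a prior or a representative sample of the market.

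For adversarial arrivals, [6], [7] obtain ratios that depend logarithmically on a known range of prices. Our dynamic lower bound adapts their stopping argument. In [8], the ratio for bandits with knapsacks is logarithmic in the number of rounds. In [9], the benchmark is restricted to spending patterns near a baseline. Our bounds assume no price range or spending pattern, and depend on the order alone.

### 2.2 Channel Coding

In [10], Matthews writes the converse bound of Polyanskiy, Poor and Verdú [11] as a linear program. Our static parameter is a normalized form of its dual [10, Proposition 14]. In [12], this program is shown to approximate the success probability within $1-1/e$, which does not control the small error probabilities needed here. Nearly harmonic weights appear in Ryabko's code for sources with ordered probabilities [13].

Section 7.2 follows the random coding method of Gallager [14] and the straight-line method of Shannon, Gallager and Berlekamp [15]. Our codewords need not be product distributions, so we prove the two ingredients of the latter method directly. One of them borrows the entropy argument of Gilmer [16] and the correlated sampling of Sawin [17].

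## 3 Preliminary

### 3.1 Motivation

Suppose many riders accept one dollar on a snowy day. The order guarantees at least as many on the rainy and sunny days still to come, and those days may be far cheaper, so the platform can afford to wait. The same observation on a sunny day guarantees nothing about the other days. A dynamic mechanism can exploit this difference, while a static assignment cannot.

### 3.2 System Model

The $k$ levels form a known partially ordered set $P$, where $x\preceq y$ means that $x$ is no harder than $y$. The market is large, so users are divisible. The budget is normalized to 1, and *utility* is the mass of users hired. We write $\log$ for $\log_2$.

**Definition 1.** *Ordered k-level system.* Level $x$ has a finite mass of users with finitely many distinct positive costs. The mass with cost at most $v$ is $N_x(v)$. Not all levels are empty, and
$$N_x(v)\ge N_y(v)\quad\text{for all } x\preceq y \text{ and } v>0. \tag{1}$$

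For a total order, (1) is the weak form of [1, Eq. (2)]. For levels of equal population, it is stochastic dominance. Populations can be equalized by adding users of a very large cost $C$, which changes utilities by at most $1/C$.

**Definition 2.** *OPT-VAR* [1]. The largest mass of users whose total cost is at most 1.

**Definition 3.** *Static assignment.* A probability vector $b$ on $P$, chosen before any cost is seen. Each level then uses its best fixed incentive, which gives utility
$$\text{OPT-FIX}(b)=\sum_x\max_{v>0}\min\{N_x(v),\,b_x/v\}.$$
The ratio $\rho_{\rm sta}(P)$ is the infimum over $b$ of the worst-case value of $\text{OPT-VAR}/\text{OPT-FIX}(b)$.

**Definition 4.** *Dynamic mechanism.* The levels arrive one at a time in an arbitrary sequence. When $x$ arrives, the mechanism sees $N_x$ and irrevocably chooses a budget and a fixed incentive for $x$. It may randomize, and its total spending never exceeds 1. The ratio $\rho_{\rm dyn}(P)$ is the infimum over mechanisms of the worst-case ratio of OPT-VAR to expected utility.

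Clearly $\rho_{\rm dyn}\le\rho_{\rm sta}$. Revealing $N_x$ on arrival separates budget assignment from learning within a level, which we do not analyze. Incentives are posted prices that no single user can influence, so the mechanisms are truthful.

A vector $u\ge0$ on $P$ is *monotone* if $u_x\ge u_y$ whenever $x\preceq y$. A *down-set* is a nonempty set $D$ whose indicator is monotone, and $U_D$ is the uniform distribution on $D$. Slicing by height shows that every monotone distribution is a mixture of distributions $U_D$.

**Definition 5.** *Overlap number.* Let $\operatorname{ov}(u,b)=\sum_x\min\{u_x,b_x\}$, which is concave in each argument. Define
$$\varphi_b(s)=\min_D\operatorname{ov}(sU_D,b),\qquad \kappa(P)=1/\max_b\varphi_b(1),$$
where $D$ ranges over down-sets and $b$ over probability vectors.

**Definition 6.** *Code number.* A *code* consists of monotone distributions $p_1,\dots,p_M$, called words, and disjoint decoding sets $W_1,\dots,W_M\subseteq P$. Word $t$ has error $\varepsilon_t=1-p_t(W_t)$. Define
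$$\lambda(P)=\sup_{\text{codes}}\frac{M}{1+\sum_t\varepsilon_t}. \tag{2}$$

Both numbers are at least 1.

## 4 Static Assignment and Analysis

We first relate utility to overlap.

**Lemma 1.** *Let $L=\text{OPT-VAR}$, $s>0$ and $v=(1+s)/L$. Then $v\sum_xN_x(v)\ge s$, and every static assignment satisfies $\text{OPT-FIX}(b)\ge L\varphi_b(s)/(1+s)$.*

*Proof.* Among the users hired by OPT-VAR, those with cost above $v$ have mass at most $1/v$. Hence $\sum_xN_x(v)\ge L-1/v=s/v$. The vector $u_x=vN_x(v)$ is monotone and has mass at least $s$, so concavity gives $\operatorname{ov}(u,b)\ge\varphi_b(s)$. Offering $v$ at every level yields utility $\operatorname{ov}(u,b)/v$. □

**Theorem 1.** *For every order, $\kappa\le\rho_{\rm sta}\le2\kappa$.*

*Proof.* The upper bound is Lemma 1 with $s=1$. For the lower bound, give each level of a down-set $D$ a mass $1/|D|$ of users with cost 1, and leave the other levels empty. Then $\text{OPT-VAR}=1$ and $\text{OPT-FIX}(b)=\operatorname{ov}(U_D,b)$. □

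Taking $D=\{x\}$ for a minimal level $x$ shows that $b$ has ratio at least $1/b_x$. Thus the bound $2k$ of [1, Theorem 1] cannot hold for literally every assignment. It does hold for the equal assignment, whose ratio is at most $k+1$ by Lemma 1 with $s=1/k$.

## 5 Dynamic Incentivizing Mechanism

We begin by putting codes in a standard form.

**Lemma 2.** *In (2), it suffices to consider codes with $p_t=U_{D_t}$, $|D_1|\ge\dots\ge|D_M|$, and $W_t=D_t\setminus V_t$, where $V_t=\bigcup_{s>t}D_s$.*

*Proof.* The error is linear in $p_t$, so $p_t$ can be replaced by one of its uniform components without increasing it. Sort the resulting down-sets by size. Any decoding sets satisfy $\sum_tp_t(W_t)\le\sum_x\max_tp_t(x)$, and the stated sets attain equality. □

Let $x_1,\dots,x_k$ be the arrival sequence. After step $t$, the supply guaranteed at level $x$ is
$$\hat N^t_x(v)=\max\{N_{x_s}(v): s\le t,\ x\preceq x_s\},$$
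with $\max\emptyset=0$. This vector is monotone and is at most $N_x(v)$, with equality on the levels that have arrived. The past supply and the guaranteed future supply, measured in money, are
$$a_t(v)=v\sum_{s\le t}N_{x_s}(v),\qquad f_t(v)=v\sum_{s>t}\hat N^t_{x_s}(v).$$
Both are known at step $t$ and nondecreasing in $v$. Also, $a_t(v/2)\le a_t(v)/2$.

Let $g$ be the smallest integer with $g\ge4$ and $2^g\ge2\lambda g$, and put $\eta=2^{-g}$. The mechanism releases money in purses of size $\eta$.

**Algorithm 1: Last-chance mechanism**
```
for t = 1, ..., k do
    Observe N_{x_t}; skip this step if no user has appeared yet
    w <- smallest integer power of 2 with a_t(w) >= 1/2
    if f_t(w) <= eta then
        if purse w has never been opened then open it with money eta
        Offer 2w at level x_t, paying from purse w,
          until the willing users or the purse run out
```

**Theorem 2.** *For every order, $\lambda\le\rho_{\rm dyn}\le128\,\lambda\log(2\lambda)$.*

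*Proof.* **Part I: lower bound.** Take a code in standard form and a large $K$. The levels arrive in the blocks $W_1,\dots,W_M$, followed by the remaining levels. In instance $I_t$, for every $s\le t$, each level of $D_s$ has a mass $K^s/|D_s|$ of users with cost $K^{-s}$. Condition (1) holds, and $\text{OPT-VAR}\ge K^t$.

The instances $I_t$ and $I_M$ agree on $W_1\cup\dots\cup W_t$. The expected spending $\beta_t$ on $W_t$ is therefore the same in both, and $\sum_t\beta_t\le1$.

In $I_t$, users with cost above $K^{-t}$ contribute utility at most $K^{t-1}$. Users with cost $K^{-t}$ contribute at most $K^t\beta_t$ in expectation inside $W_t$, and at most $K^t\varepsilon_t$ outside it. By averaging, on some $I_t$ the mechanism obtains at most a fraction $1/K+(1+\sum_s\varepsilon_s)/M$ of OPT-VAR. Letting $K\to\infty$ gives $\lambda\le\rho_{\rm dyn}$. In particular, $\lambda$ is finite.

**Part II: budget feasibility of Algorithm 1.** The value $w$ never increases. Suppose purses $w_1>\dots>w_J$ are opened at times $t_1<\dots<t_J$. The monotone vector $w_j\hat N^{t_j}(w_j)$ has mass at least $1/2$. Let $p_j$ be its normalization. By the opening rule, $p_j$ gives probability at most $2\eta$ to the levels arriving after $t_j$.

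For $j>g$, minimality of $w_{j-g}$ gives $a_{t_{j-g}}(w_{j-g}/2)<1/2$. Since $w_j\le2^{-g}w_{j-g}$, we get $a_{t_{j-g}}(w_j)<\eta$. Hence $p_j$ gives probability at most $2\eta$ to the levels arriving by time $t_{j-g}$.

Keep the words $j=1,1+g,1+2g,\dots$. Decode word $j$ on the levels arriving in $(t_{j-g},t_j]$, with $t_{1-g}=0$. This code has $M\ge J/g$ words, each with error at most $4\eta$. By (2),
$$M\le\lambda(1+4\eta M)\le\lambda+M/2.$$
Thus $M\le2\lambda$, and the money released is $J\eta\le2\lambda g\eta\le1$.

**Part III: utility.** Let $v$ be the smallest integer power of 2 with $a_k(v)\ge1$. Lemma 1 with $s=1$ gives $v<4/L$. Let $\tau$ be the last time with $v\sum_{s\ge\tau}N_{x_s}(v)\ge\eta$. For every $t\ge\tau$,
$$f_t(v)<\eta,\qquad a_t(v)>1-\eta\ge\tfrac12,\qquad a_t(v/4)\le\tfrac12a_k(v/2)<\tfrac12.$$
At all these steps, $w\in\{v/2,v\}$ and an incentive $v$ or $2v$ is offered.

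If one of the two purses is emptied, it has hired mass at least $\eta/(2v)$. Otherwise every user with cost at most $v$ is hired from time $\tau$ onward, a mass of at least $\eta/v$. In both cases the utility exceeds $\eta L/8$.

It remains to check that $2^g\le16\lambda\log(2\lambda)$. This is clear for $g=4$. For $g>4$, we have $2^{g-1}<2\lambda(g-1)$ and $g-1\le2^{(g-1)/2}$. These give $g-1<2\log(2\lambda)$, and so $2^g<8\lambda\log(2\lambda)$. □

If no two levels are comparable, the singletons form an error-free code. Both ratios then lie in $[k,k+1]$, so any sublinear guarantee is due to the order.

## 6 The Value of Dynamic Adjustment

Independent random words would give $\lambda=\Omega(\sqrt\kappa)$. We obtain more because monotone vectors are closed under minimum and maximum, which lets us thin out words that collide too often.

**Theorem 3.** *For every order, $\lambda\ge\kappa^{3/5}/640$. Consequently, $\rho_{\rm dyn}\ge(\rho_{\rm sta}/2)^{3/5}/640$.*

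*Proof.* Represent a vector $u\ge0$ by its *region* $\{(x,y):0<y\le u_x\}\subseteq P\times(0,\infty)$, and let $\nu$ denote total length. Regions of monotone vectors are closed under union and intersection.

Monotone regions $A_1,\dots,A_M$ of positive length define a code. Normalize the vectors, and decode each level to a region with the tallest column there. Then
$$\varepsilon_t\le\nu\Big(A_t\cap\bigcup_{s\ne t}A_s\Big)\Big/\nu(A_t). \tag{3}$$
By (2), any random code with $M'\ge0$ words satisfies
$$\mathbb EM'\le\lambda\Big(1+\mathbb E\sum_t\varepsilon_t\Big). \tag{4}$$

By the minimax theorem, there is a random down-set $D$ with $\mathbb E\operatorname{ov}(U_D,b)\le1/\kappa$ for every $b\ge0$ of mass at most 1. Let $A$ be the region of $U_D$, and let $Z=\{\omega:\Pr(\omega\in A)>1/\kappa\}$. The set $Z$ is a region. If $\nu(Z)\ge1$, a subregion of length 1 would contradict the choice of $D$. Hence $\nu(Z)<1$, and
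$$\mathbb E\,\nu(A\cap Z)\le1/\kappa. \tag{5}$$

Put $G=\lfloor\kappa^{1/5}\rfloor$ and $M=G^3$. Let $A_1,A_2,\dots$ be independent copies of $A$, and set $X=(A\setminus Z)\cap(A_1\cup\dots\cup A_M)$.

**Case 1:** $\Pr(\nu(X)\le1/M)\ge1/2$. Among $A_1,\dots,A_M$, keep each region whose part outside $Z$ meets the union of the others in length at most $1/M$. At least $M/2$ regions are kept in expectation. By (3) and (5), their expected total error is at most $1+M/\kappa\le2$. So (4) gives $\lambda\ge M/6$.

**Case 2:** $\Pr(\nu(X)>1/M)>1/2$. Consider the thinned region
$$A'=A\cap(A_1\cup\dots\cup A_{GM}).$$
Call it *large* if $\nu(A')\ge G/(8M)$. We first show that this has probability at least $1/8$.

Divide the $GM$ copies into $G$ groups of size $M$. Group $j$ defines a set $X_j\subseteq A'$ in the same way as $X$. If $\nu(X_j)>1/M$, choose $C_j\subseteq X_j$ of length $1/M$ by a fixed rule. Otherwise let $C_j=\emptyset$.

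Given $A$, the sets $C_j$ are independent and identically distributed. A point lies in $C_1$ with conditional probability $q\le M/\kappa\le1/G$. It therefore lies in their union with probability $1-(1-q)^G\ge Gq/2$. So $\nu(\bigcup_jC_j)$ has mean at least $G/(4M)$, and it never exceeds $G/M$. The claimed probability follows.

Now draw $M$ independent copies of $A'$ and keep the large ones. A point outside $Z$ belongs to a given copy with probability at most $GM/\kappa^2$. Splitting the numerator of (3) into its parts inside and outside $Z$, we bound the expected total error by
$$M\Big(\frac{8M}{G\kappa}+\frac{GM^2}{\kappa^2}\Big)=\frac{8G^5}{\kappa}+\frac{G^{10}}{\kappa^2}\le9.$$
So (4) gives $\lambda\ge M/80$.

In both cases the bound follows from $G\ge\kappa^{1/5}/2$. Theorems 1 and 2 give the consequence. □

To show that the exponent is exact, we use Harris's inequality [18]: down-sets $C,C'$ of $\{0,1\}^n$ satisfy $\mu(C\cap C')\ge\mu(C)\mu(C')$ under the uniform measure $\mu$.

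**Theorem 4.** *There is a sequence of orders with $\rho_{\rm sta}\to\infty$ and $\rho_{\rm dyn}\le\rho_{\rm sta}^{3/5+o(1)}$.*

*Proof.* **Part I: construction.** Let $r\ge3$ be an integer tending to infinity, and put $G=2^{r^2}$, $h=G^{-9}$ and $n=5r^22^r$. Divide the coordinates of $Q=\{0,1\}^n$ into $5r$ groups, each made of $2^r$ blocks of $r$ coordinates.

A *selection* $\sigma$ picks one block from each group, so there are $G^5$ selections. Let $S_\sigma\subseteq Q$ be the set of points that vanish on the selected blocks. The order $P$ consists of:

- the cube $Q$, ordered coordinatewise;
- a bottom chain $F$ of $h2^n$ levels, lying below all other levels;
- for each $\sigma$, a top chain $T_\sigma$ of $G^{-4}2^n$ levels, lying above $F\cup S_\sigma$.

There are no other relations. Write $\mu(Y)=|Y|/2^n$ for $Y\subseteq P$. Then $\mu(S_\sigma)=G^{-5}$, and $\ln k=O(n)=G^{o(1)}$.

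Call a point of $Q$ *exceptional* if some group has at least $11r^2$ all-zero blocks. A group has $j$ or more such blocks with probability at most $\binom{2^r}{j}2^{-rj}\le2^{1-j}$. The exceptional points thus have measure at most $10r\,2^{-11r^2}\le G^{-10}$. Every other point lies in at most $K=(11r^2)^{5r}=G^{o(1)}$ of the sets $S_\sigma$.

**Part II: static ratio.** The down-set $D_\sigma=F\cup S_\sigma\cup T_\sigma$ has measure at least $G^{-4}$. The bottom chain and the exceptional points therefore carry probability at most $2G^{-5}$ under $U_{D_\sigma}$. Every remaining level belongs to at most $K$ of the sets $D_\sigma$. For any $b$, the average of $\operatorname{ov}(U_{D_\sigma},b)$ over $\sigma$ is at most $(K+2)G^{-5}$. Hence $\rho_{\rm sta}\ge\kappa\ge G^{5-o(1)}$.

**Part III: dynamic ratio.** A down-set $V$ that meets $j$ top chains contains $j$ of the sets $S_\sigma$. Counting their non-exceptional points gives $\mu(V\cap Q)\ge jG^{-5}/(2K)$. Since these top chains have total measure $jG^{-4}$,
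$$\mu(V)\le h+3KG\,\mu(V\cap Q). \tag{6}$$

Take a code in standard form, and call $t<M$ *reliable* if $\varepsilon_t<G^{-3}$. For reliable $t$, write $D=D_t$ and $V=V_t$. We claim that
$$\mu(D)\ge\mu(V)/(3KG^3). \tag{7}$$

If $V\subseteq F$, then $V$ equals a later $D_s$, and (7) follows from the sorting. Otherwise a later $D_s$ properly contains $F$, so both $V$ and $D$ contain $F$. Put $c=\mu(D\cap Q)$ and $u=\mu(V\cap Q)$. Harris's inequality gives
$$h+cu\le\mu(D\cap V)<G^{-3}\mu(D). \tag{8}$$

If $c\ge G^{-5}$, then (6) gives $h+cu\ge G^{-5}\mu(V)/(3KG)$, and (7) follows from (8).

If $c<G^{-5}$, then $D$ meets no top chain. Its measure is below $h+G^{-5}$, so no later $D_s$ meets one either. Hence
$$\mu(D)\mu(V)=(h+c)(h+u)\le3(h+cu).$$
With (8), this gives $\mu(V)<3G^{-3}$. Inequality (8) also gives $\mu(D)>hG^3=G^{-6}$, and (7) follows again.

At least half of a reliable $D_t$ lies outside $V_t$. By (7), adding it multiplies the size of the union by at least $1+1/(6KG^3)$. So there are $O(KG^3\ln k)=G^{3+o(1)}$ reliable indices, and
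$$M\le G^{3+o(1)}+G^3\sum_t\varepsilon_t.$$
Thus $\lambda\le G^{3+o(1)}$, and Theorem 2 gives $\rho_{\rm dyn}\le G^{3+o(1)}$. □

## 7 Case Studies

In [1], a level is a combination of values of external factors. We order such combinations coordinatewise and study two regimes.

### 7.1 Case Study of Few Factors with Many Values

**Theorem 5.** *Let $P=\{1,\dots,m\}^d$ with $d$ fixed and $m\to\infty$, and put $X=\ln m/(d\ln\ln m)$. Then*
$$(1-o(1))X^d\le\rho_{\rm dyn}\le\rho_{\rm sta}\le(d!+o(1))X^d.$$
*In particular, both ratios are $(1+o(1))\ln k/\ln\ln k$ for a total order.*

*Proof.* For the lower bound, let $K=\lceil(\ln m)^d\rceil$ and $J=\lfloor\ln m/\ln K\rfloor$. For each $j\in\{1,\dots,J\}^d$, take the uniform distribution on $\prod_i[1,K^{j_i}]$ and decode it on $\prod_i(K^{j_i-1},K^{j_i}]$. There are $(1-o(1))X^d$ words, each with error at most $d/K$. The total error is $o(1)$, and Theorem 2 applies.

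For the upper bound, let $r=d\ln\ln m$ and $\Lambda=(r+\ln m)^d$. Draw $y\in(e^{-r},m]^d$ with density $1/(\Lambda\prod_iy_i)$, and let $b$ be the law of its coordinatewise ceiling. Explicitly,
$$b_x=\frac1\Lambda\prod_iw_{x_i},\qquad w_1=r,\qquad w_j=\ln\frac j{j-1}\quad(j\ge2).$$
Set $s=1/r$ and $r'=r-(d+1)\ln r$, and take $m$ large. Given a down-set $D$, let $a\in D$ maximize $A=\prod_ia_i$.

Suppose $|D|\ge r^dA$. Since $w_j\ge1/j$, every $x\in D$ has $b_x\ge r^d/(\Lambda|D|)$. As $s\ge r^d/\Lambda$, we get $\operatorname{ov}(sU_D,b)\ge r^d/\Lambda$.

Suppose instead $|D|<r^dA$. Consider the points $y_i=a_ie^{-u_i}$ with $u_i\ge0$ and $\sum_iu_i<r'$. They have total probability $(r')^d/(d!\Lambda)$, and they round into $D$. Since $e^r\le\Lambda$, their density is at most $e^{r'}/(\Lambda A)\le s/|D|$. Each rounding cell has volume at most 1, so these points contribute at most $s/|D|$ to any $b_x$. Their whole probability therefore counts toward $\operatorname{ov}(sU_D,b)$.

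Together the two cases give $\varphi_b(s)\ge(r')^d/(d!\Lambda)$. Lemma 1 completes the proof, because $s\to0$ and $r'/r\to1$. □

### 7.2 Case Study of Many Binary Factors

Let $P=\{0,1\}^n$, so that $k=2^n$. For $0<\alpha<1$, define
$$z_\alpha=(2^\alpha-1)^{1/(1-\alpha)},\qquad\gamma(\alpha)=(1-\alpha)\log(1+z_\alpha).$$
Let $\gamma^*=\max_\alpha\gamma(\alpha)=0.1207\ldots$, attained near $\alpha=0.38$. Call a pair $E,R\ge0$ *admissible* if $\alpha E+(1-\alpha)R\ge\gamma(\alpha)$ for all $\alpha$.

**Lemma 3.** *The pairs $(\gamma^*,\gamma^*)$ and $(0.064,\,0.165)$ are admissible.*

*Proof.* The first is immediate. For the second, we show that $\gamma$ is concave. Put $\ell=\ln(2^\alpha-1)$, $y=\ell/(1-\alpha)$ and $q=e^y/(1+e^y)$. Then
$$\gamma'\ln2=q(\ell'+y)-\ln(1+e^y),\qquad\gamma''\ln2=q\ell''+\frac{q(1-q)(\ell'+y)^2}{1-\alpha}.$$
The number $-y$ is the mean of the decreasing function $\ell'$ on $[\alpha,1]$. Hence
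$$0\le\ell'+y\le\ell'(\alpha)-\ell'(1)=\frac{(2-2^\alpha)\ln2}{2^\alpha-1}.$$
As $\ell''=-2^\alpha(\ln2)^2/(2^\alpha-1)^2$, it suffices that $4\cdot2^{-\alpha}-4+2^\alpha\le1-\alpha$. This holds because the left side is convex and the two sides agree at 0 and 1.

So $\gamma$ lies below its tangent at $1/2$, where $\gamma=0.11422\ldots$ and $\gamma'=-0.10087\ldots$. That tangent is below $0.165$ at 0 and below $0.064$ at 1. □

Let $|x|$ be the number of ones in $x$, and let $D^{(j)}=\{x\in D:|x|=j\}$. We use the Kruskal–Katona theorem [19], [20] in the following form. If $D$ is a down-set and $|D^{(r)}|\ge\binom sr$ for integers $s\ge r$, then $|D^{(j)}|\ge\binom sj$ for all $j\le r$.

**Lemma 4.** *Let $b_x=1/\big((n+1)\binom n{|x|}\big)$. For every admissible $(E,R)$ and every monotone distribution $p$,*
$$\operatorname{ov}(2^{nE}p,\,2^{nR}b)\ge\frac1{2(n+1)^3}.$$

*Proof.* By concavity, assume $p=U_D$. Put $e_j=|D^{(j)}|/|D|$, $d_j=|D^{(j)}|/\binom nj$ and $c=2(n+1)^2$. It suffices to find one layer $j$ with
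$$e_j\ge\frac{2^{-nE}}{(n+1)c},\qquad d_j\ge\frac{2^{-nR}}c. \tag{9}$$

Let $D^{(r)}$ be a largest layer, and let $s$ be the largest integer in $[r,n]$ with $\binom sr\le|D^{(r)}|$. Then $|D|\le(n+1)2^{s+1}$, and $|D^{(j)}|\ge\binom sj$ for $j\le r$. It follows that $e_{r'}\ge1/c$ for $r'=\min\{r,\lfloor s/2\rfloor\}$.

Let $i\le r'$ be the first index with $e_i\ge2^{-nE}/c$, and put $j=\max\{i-1,0\}$. Since $|D^{(j+1)}|\le n|D^{(j)}|$, the first inequality in (9) holds. If $j=0$, then $d_j=1$ and we are done.

Otherwise $0<j<s/2$ and $e_j<2^{-nE}/c$. Choose $\alpha\in(0,1)$ with $j/s=1-2^{-\alpha}$, and let $z=z_\alpha$. A binomial variable with parameters $s$ and $j/s$ has mode $j$, so
$$|D^{(j)}|\ge\binom sj\ge\frac{2^{\alpha s}z^{-(1-\alpha)j}}{n+1}.$$
Substitute $2^s\ge|D|/(2(n+1))$ and $z^{-j}\ge\binom nj(1+z)^{-n}$ to obtain
$$e_j^\alpha d_j^{1-\alpha}\ge2^{-n\gamma(\alpha)}/c\ge(2^{-nE}/c)^\alpha(2^{-nR}/c)^{1-\alpha}.$$
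The second inequality in (9) follows. □

**Lemma 5.** *In any code on $\{0,1\}^n$ with $n\ge1$, fewer than $(n+1)^2$ words have error below $2^{-n/4-2}$.*

*Proof.* Suppose otherwise, and replace these words by uniform components without increasing their errors. By the pigeonhole principle, $n+1$ of the resulting down-sets $D_t$ have sizes within a factor of 2 of one another.

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Generate a uniform point $X^t\in D_t$ bit by bit, setting $X_i^t=1$ when $\xi_i\le\pi_i^t$. Here $\pi_i^t$ is the conditional probability under $U_{D_t}$ of a one, given the earlier bits. Since $D_t$ is a down-set, $\pi_i^t\le1/2$. Let $h_i^t\in[0,1]$ be the binary entropy of $\pi_i^t$, so that $\sum_i\mathbb Eh_i^t=\log|D_t|$.

The coordinatewise minimum $Y=X^s\wedge X^t$ lies in $D_s\cap D_t$. Given the earlier bits of both points, $Y_i=1$ with probability $\min\{\pi_i^s,\pi_i^t\}$. Conditioning reduces entropy, so
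$$\log|D_s\cap D_t|\ge H(Y)\ge\sum_i\mathbb E\min\{h_i^s,h_i^t\}=\frac{\log|D_s|+\log|D_t|}2-\frac12\sum_i\mathbb E|h_i^s-h_i^t|.$$
Among $n+1$ numbers in $[0,1]$, the average pairwise distance is at most $(n+1)/(2n)$. For some pair $s\ne t$, the subtracted term is therefore at most $(n+1)/4$. As the decoding sets are disjoint,
$$\varepsilon_s+\varepsilon_t\ge\frac{|D_s\cap D_t|}{\max\{|D_s|,|D_t|\}}\ge2^{-n/4-3/4},$$
which is a contradiction. □

**Theorem 6.** *For $n$ binary factors, $k^{\gamma^*}\le\rho_{\rm sta}\le4(n+1)^3k^{\gamma^*}$. For all sufficiently large $n$, $k^{0.114}\le\rho_{\rm dyn}\le k^{0.118}$.*

*Proof.* **Part I: lower bounds.** Fix $\alpha$ and let $z=z_\alpha$. Independently force each coordinate to zero with probability $(1-z^\alpha)/(1+z)$, and leave it free with the complementary probability $(2z)^\alpha/(1+z)$. Let $p$ be uniform on the resulting subcube. Then $\mathbb E\,p_x^\alpha=z^{\alpha|x|}(1+z)^{-n}$, and so
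$$\sum_x(\mathbb E\,p_x^\alpha)^{1/\alpha}=k^{-\gamma(\alpha)/\alpha}. \tag{10}$$
For every $b$, Hölder's inequality gives
$$\mathbb E\operatorname{ov}(p,b)\le\sum_xb_x^{1-\alpha}\,\mathbb E\,p_x^\alpha\le k^{-\gamma(\alpha)}.$$
Hence $\rho_{\rm sta}\ge\kappa\ge k^{\gamma^*}$.

For $\alpha=1/2$, (10) bounds the expected overlap of two independent words by $k^{-2\gamma(1/2)}$. By (3), a code of $M=\lfloor k^{\gamma(1/2)}\rfloor$ independent words has expected total error at most 1. So $\rho_{\rm dyn}\ge\lambda\ge M/2$, and $\gamma(1/2)>0.114$.

**Part II: upper bounds.** The static bound follows from Theorem 1 and Lemma 4 with $E=R=\gamma^*$.

For the dynamic bound, take $(E,R)=(0.064,0.165)$. Split each level into a prefix of length $n_1=\lceil0.712n\rceil$ and a suffix of length $n_2=n-n_1$. Consider any code. The prefix marginals $\bar p_t$ are monotone. Conditioning on a prefix turns the words that give it positive probability into a code on $\{0,1\}^{n_2}$.

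Let $Y_t$ be the set of prefixes in the support of $\bar p_t$ on which word $t$ has conditional error below $2^{-n_2/4-2}$. Then $\bar p_t(Y_t^c)\le2^{n_2/4+2}\varepsilon_t$. By Lemma 5, each prefix lies in fewer than $(n+1)^2$ of the sets $Y_t$. Lemma 4 in dimension $n_1$ gives
$$\frac1{2(n+1)^3}\le2^{n_1E}\bar p_t(Y_t^c)+2^{n_1R}b(Y_t).$$
Summing over $t$,
$$\frac M{2(n+1)^3}\le2^{n_1E+n_2/4+2}\sum_t\varepsilon_t+(n+1)^22^{n_1R}.$$
Both powers of 2 on the right are $O(2^{0.1176n})$. Thus $\lambda=O(n^5k^{0.1176})$, and Theorem 2 finishes the proof. □

## 8 Conclusion

This paper measures the value of adjusting a budget when only the order of difficulty is known. Adjustment can reduce the ratio to its $3/5$ power and no further. It gains asymptotically nothing for a total order, at most a constant for a fixed number of $m$-valued factors, and a power of $k$ for many binary factors.

Two refinements remain open: whether the logarithm in Theorem 2 is necessary, and the exact dynamic exponent for binary factors.

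## References

[1] P. Zhou, X. Wei, C. Wang, and Y. Yang, "k-Level truthful incentivizing mechanism and generalized k-MAB problem", *IEEE Trans. Comput.* (2022).

[2] Y. Singer, "Budget feasible mechanisms", *FOCS'10*.

[3] A. Badanidiyuru, R. Kleinberg, and Y. Singer, "Learning on a budget: posted price mechanisms for online procurement", *EC'12*.

[4] A. Singla and A. Krause, "Truthful incentives in crowdsourcing tasks using regret minimization mechanisms", *WWW'13*.

[5] E. Balkanski and J. D. Hartline, "Bayesian budget feasibility with posted pricing", arXiv:1506.04198.

[6] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms", *Algorithmica* 30 (2001).

[7] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao, "Competitive online optimization under inventory constraints", *SIGMETRICS'19*. arXiv:1901.09161.

[8] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial bandits with knapsacks", *FOCS'19*.

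[9] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, "Optimally pacing budget spending and learning", arXiv:2610.11074.

[10] W. Matthews, "A linear program for the finite block length converse of Polyanskiy-Poor-Verdú via non-signalling codes", arXiv:1109.5417.

[11] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime", *IEEE Trans. Inf. Theory* 56 (2010).

[12] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding", *IEEE Trans. Inf. Theory* 64 (2018).

[13] B. Ya. Ryabko, "Encoding a source with unknown but ordered probabilities", *Probl. Inf. Transm.* 15 (1979).

[14] R. G. Gallager, "A simple derivation of the coding theorem and some applications", *IEEE Trans. Inf. Theory* 11 (1965).

[15] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II", *Inf. Control* 10 (1967).

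[16] J. Gilmer, "A constant lower bound for the union-closed sets conjecture", arXiv:2211.09055.

[17] W. Sawin, "An improved lower bound for the union-closed set conjecture", arXiv:2211.11504.

[18] T. E. Harris, "A lower bound for the critical probability in a certain percolation process", *Proc. Cambridge Philos. Soc.* 56 (1960).

[19] J. B. Kruskal, "The number of simplices in a complex", in *Mathematical Optimization Techniques* (1963).

[20] G. O. H. Katona, "A theorem of finite sets", in *Theory of Graphs* (1968).
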